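# On the Greedy Algorithm for Covering with $L_t$-Balls: In High Dimension the Euclidean Metric Is Exceptional

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of placing $k$ equal $L_t$-balls anywhere in $\mathbb R^d$, so as to cover points of largest total weight, is considered. Let $\gamma_t(d)$ be the amount by which the worst-case ratio of the greedy algorithm, over all $k$ and all finite weighted point sets, exceeds $1-1/e$. A volume count suggests that $\gamma_t(d)$ is about $2^{-d}$ in every metric. This is shown to be false for every fixed $t\in[1,\infty]$ other than $2$: there is a $b_t>2$ such that $\gamma_t(d)\le b_t^{-d}$ for all large $d$. For identical axes-parallel boxes ($t=\infty$), any base below $7/3$ can be used. A lower bound, $\gamma_t(d)=\Omega(2^{-(1+|1-2/t|)d}/d)$, shows that $t=2$ has to be excluded. The examples are asymptotic in $d$ and give nothing new in the plane.

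**Keywords:** box cover, entropy, facilities location, greedy algorithm, maximum coverage.

## 1 Introduction

Let $K$ be an $L_t$-ball in $\mathbb R^d$, where $1\le t\le\infty$. Given a finite set of non-negatively weighted points and an integer $k$, we seek $k$ translates of $K$ whose union has maximum weight. Every translate is allowed. The *greedy algorithm* makes $k$ steps, each time taking a translate that contains the most uncovered weight. Let $\rho_t(d)$ be the infimum of the ratio of the greedy weight to the optimal weight, over all instances and all ways of breaking ties. Define
$$\gamma_t(d)=\rho_t(d)-(1-1/e).$$
The radius of $K$ does not matter.

This location problem is the motivating example of Dasgupta, Janardan and Sherwani [DJS93]. For general set systems, they use the rows and columns of a matrix to hold the greedy algorithm to the ratio $1-(1-1/k)^k$. That ratio is always guaranteed [NWF78], and no polynomial-time algorithm improves on $1-1/e$ by a constant unless P = NP [Fei98]. In the plane, the matrix example needs rectangles of two shapes. For a single shape, the examples in [DJS93] reach only $3/4$, and the authors ask for sharper bounds. We study their question as the dimension grows.

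The closest earlier result is due to Badanidiyuru, Kleinberg and Lee [BKL12]. They prove the ratio $1-(1-1/r)^r$ when each set meets the optimal union within $r$ of the optimal sets. Suppose that $r$ translates of $K$ cover $3K$. Then an optimal solution with the fewest distinct translates has at most $r$ that meet any given translate, so $\gamma_t(d)=\Omega(1/r)$. Here $r\ge3^d$, with equality possible for cubes. Other algorithms that beat $1-1/e$ on geometric instances appear in [JLW+18, BCM26]. We know of no published upper bound on $\gamma_t(d)$ that is exponentially small in $d$.

What should one expect? Two translates meet when their centers differ by a vector of $2K$. A translate placed at random therefore meets, on average, $2^d$ members of a family of density one, whatever the metric. This suggests that $\gamma_t(d)$ is about $2^{-d}$. We show that the greedy algorithm falls exponentially short of this margin for every $t\ne2$.

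**Theorem 1**

*(a) For all $1\le t\le\infty$ and $d\ge1$,*
$$\gamma_t(d)\ \ge\ \frac{2^{-(1+|1-2/t|)d}}{4\cdot10^5\,d}.$$

*(b) For each $1\le t<\infty$ with $t\neq2$, there is a $b_t>2$ such that $\gamma_t(d)\le b_t^{-d}$ for all sufficiently large $d$.*

*(c) For each $1<b<7/3$, we have $\gamma_\infty(d)\le b^{-d}$ for all sufficiently large $d$.*

*Thus $\limsup_{d\to\infty}\gamma_t(d)^{1/d}<1/2$ if and only if $t\ne2$.* □

Parts (b) and (c) are the main results. Their instances have $k$ exponential in $d$ and work however ties are broken. We do not optimize the margin $b_t-2$, which by (a) must tend to $0$ as $t\to2$. For $1.27\le t\le4.8$, part (a) improves exponentially on the bound derived above from [BKL12].

Section 2 proves (a). Section 3 gives a general method for building bad instances and uses it to prove (b). Section 4 applies the method to boxes, and Section 5 lists open problems. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, with natural logarithms, and use their standard properties [CT06].

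## 2 Proof of Theorem 1(a)

We use the bookkeeping of [DJS93]. Let $G_1,\dots,G_k$ be the greedy translates and $A_1,\dots,A_k$ optimal ones. Let $G_i'$ consist of the input points in $G_i$ and in no earlier greedy translate, and define $A_j'$ likewise. Call their weights $g_i$ and $a_j$. Let $w_{ij}$ be the weight of $G_i'\cap A_j'$, and put
$$x_i=g_i-\sum_jw_{ij},\qquad y_j=a_j-\sum_iw_{ij}.$$

Scale the weights so that $\sum_j a_j=k$. Put $s_i=(g_1+\dots+g_i)/k$, $\rho=s_k$ and $\lambda=g_k$. We may assume that $\rho\le0.65$, since otherwise $\rho$ exceeds $1-1/e$ by more than $0.01$. Averaging over the optimal translates gives $g_i\ge1-s_{i-1}$. The $g_i$ are non-increasing, so $\rho\ge\lambda\ge0.35$.

Call step $i$ a *middle step* if $2/3\le g_i\le2$.

**Lemma 1** *We have $\lambda\le1/2$, and the middle steps gain at least $k/5$ in total.*

**Proof** Let $g(s)=g_i$ for $s_{i-1}<s\le s_i$. Then $\int_0^\rho ds/g(s)=1$ and $g(s)\ge\max\{\lambda,1-s\}$. If $\lambda>1/2$, the integral is at most $\ln2+0.3<1$, a contradiction.

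Let $(0,\tau]$ be the interval on which $g>2$. Then
$$1\le\frac\tau2+\ln\frac{1-\tau}{0.35}\le1.05-\frac\tau2,$$
so $\tau\le0.1$. Hence $2/3\le g\le2$ on $(0.1,1/3]$, an interval of length more than $1/5$. □

Let $\Sigma$ be the sum of $x_i^2+\sum_jw_{ij}^2$ over the middle steps.

**Lemma 2** $k(\rho-1+1/e)\ge\Sigma/100$.

**Proof** Let $\varphi(r)=\min\{1,\lambda/r\}$, with $\varphi(0)=1$, and let $\kappa_i=\lambda(g_i-\lambda)/(2g_i^3)\ge0$. For $0\le u\le g_i$, we have $\varphi(g_i-u)\ge\lambda/g_i+2\kappa_iu$. (Check the cases $g_i-u\ge\lambda$ and $g_i-u<\lambda$ separately.) Thus, for $0\le w\le g_i$,
$$\int_0^w\varphi(g_i-u)\,du\ \ge\ \lambda w/g_i+\kappa_iw^2. \tag{1}$$

Step $i$ lowers the uncovered weight of $A_j'$ by $w_{ij}$, starting from a value of at most $g_i$. Since $\varphi$ is non-increasing, (1) gives
$$\int_{y_j}^{a_j}\varphi\ \ge\ \sum_i\left(\lambda w_{ij}/g_i+\kappa_iw_{ij}^2\right).$$
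The left side is at most $\lambda+a_j/e-y_j$, because $y_j\le\lambda$ and $\lambda\ln(a/\lambda)\le a/e$ for all $a>0$. Since $\varphi\le1$, (1) also gives $x_i\ge\lambda x_i/g_i+\kappa_ix_i^2$.

Adding these inequalities over all $j$ and $i$, and cancelling $\lambda k$, we obtain
$$\sum_ix_i-\sum_jy_j+\frac ke\ \ge\ \sum_i\kappa_i\Big(x_i^2+\sum_jw_{ij}^2\Big).$$
The left side equals $k(\rho-1+1/e)$. For a middle step, $\kappa_i\ge\frac{0.35}{8}\cdot\frac14>\frac1{100}$. □

### A lower bound on $\Sigma$

Take $K$ to be the unit ball. Let $\mu\ge k/5$ be the weight of the points first covered in middle steps, and draw $X$ from these points in proportion to weight. Set $V=i$ if $X\in G_i'$. Set $W=j$ if $X\in A_j'$, and $W=k+V$ if there is no such $j$. Let $Y=X-U$, where $U$ is uniform on $K$ and independent of $X$.

All the points in question are uncovered before the first middle step, so every translate of $K$ contains at most $2$ units of their weight. The density of $Y$ is therefore at most $2/(\mu\operatorname{vol}K)$. Hence
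$$h(Y)\ge\ln(\mu\operatorname{vol}K/2),\qquad h(Y\mid V,W)\ge h(Y\mid X)=\ln\operatorname{vol}K.$$

Given $V$, or given $W$, the point $X$ lies in a known translate. Up to a shift, $Y$ is then $Z-U$, with $Z\in K$ independent of $U$. For finite $t$, the scalar Clarkson inequalities say that
$$|z+u|^t+|z-u|^t\le\max\{2,2^{t-1}\}\,(|z|^t+|u|^t).$$
As $U$ is symmetric, it follows that $\mathbb E\|Z-U\|_t\le R$, where $R=2^{\max\{1/t,\,1-1/t\}}$. For $t=\infty$ this is trivial. Comparison with the density proportional to $e^{-d\|y\|_t/R}$ now shows that both $h(Y\mid V)$ and $h(Y\mid W)$ are at most
$$\ln\big(d!\,(eR/d)^d\operatorname{vol}K\big)\le\ln\big(e\sqrt d\,R^d\operatorname{vol}K\big).$$

By the chain rule,
$$I(V;W)\ge I(V;Y)-I(V;Y\mid W)=h(Y)-h(Y\mid V)-h(Y\mid W)+h(Y\mid V,W).$$
So $I(V;W)\ge\ln\big(\mu/(2e^2dR^{2d})\big)$. Also $H(V)+H(W)\le\ln(2k^2)$. The collision probability of $(V,W)$ is $\Sigma/\mu^2$, and it is at least $e^{-H(V,W)}$. Therefore
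$$\Sigma\ \ge\ \frac{\mu^3}{4k^2e^2dR^{2d}}\ \ge\ \frac{k}{500\,e^2dR^{2d}}.$$
Since $R^2=2^{1+|1-2/t|}$, Lemma 2 gives Theorem 1(a).

## 3 Proof of Theorem 1(b)

In the matrix example of [DJS93], the columns are optimal, and the greedy algorithm takes rows that drain all the columns at the same rate. We first show that a sparse bipartite graph can replace the matrix. We then obtain such a graph by sampling from a distribution, and finally we choose the distribution. The first two steps hold for every $t$, including $t=\infty$.

### From a graph to an instance

Let $Q=2^{13}$. In Lemmas 3 and 4 the implied constants are absolute.

**Lemma 3** *Consider a bipartite graph whose vertices are rows and $k\ge1$ columns. Suppose that each vertex $v$ has a translate $K_v$ of $K$, that each edge $ab$ has a point in $K_a\cap K_b$, and that for some $D>0$:*

*(i) rows have degree in $[D/8,\,2D]$, and columns have degree in $[QD/8,\,2QD]$;*

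*(ii) for every translate of $K$, the edges whose points it contains either share a vertex or number at most $D/Q$.*

*Then $\gamma_t(d)=O(\ln(7k)/D)$.*

**Proof** Put $\beta=1024/D$, $\kappa=1/(100\beta)$ and $\zeta=\ln(7k)/\kappa$. We may assume that $\zeta\le1/100$, as the claim is otherwise trivial. Note that $k\ge D/8$.

*The schedule.* We choose distinct rows $b_1,\dots,b_k$ and numbers $u_{ia}$ with $\sum_au_{ia}=1$. Here $u_{ia}\in[1/(256D),\beta]$ if column $a$ is adjacent to $b_i$, and $u_{ia}=0$ otherwise. We require that
$$\Big|\sum_{l\le i}u_{la}-\frac ik\Big|\le2\zeta\qquad\text{for all $i$ and $a$.} \tag{2}$$

We use the hyperbolic cosine potential of Spencer [Spe77]. Let $s_a$ be the sum of the $u_{la}$ chosen so far, and let $\tau$ be a clock that starts at $0$. We maintain
$$\Phi=\sum_a\big(e^{\kappa(s_a-\tau)}+e^{-\kappa(s_a-\tau)}\big)\le7k.$$
This gives $|s_a-\tau|\le\zeta$. After $i$ steps the $s_a$ average $i/k$, so (2) follows. In particular $s_a\le2$, so at most $512D=QD/16$ neighbors of $a$ have been used. The number $n_a$ of its unused neighbors thus lies in $[QD/16,\,2QD]$.

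To make a step, put $r_a=1/2$ if $s_a\ge\tau$ and $r_a=2$ otherwise, and let $r=\sum_ar_a$. Draw a column $a$ with probability $r_a/r$, and then a uniform unused neighbor $b$ of it. For each neighbor $a$ of $b$, let $u_a$ be the conditional probability of $a$ given $b$:
$$u_a=\frac{r_a/n_a}{\sum_{a'\sim b}r_{a'}/n_{a'}}.$$
Put $u_a=0$ for the other columns. The numbers $r_a/n_a$ differ by a factor of at most $128$, so the $u_a$ lie in the required range. Moreover $\mathbb Eu_a=r_a/r$ for every column. Add $u_a$ to $s_a$, and add $1/r$ to $\tau$.

Let $\theta=\kappa/r$. Both $\theta$ and $\kappa u_a$ are at most $1/100$. In expectation, the two terms of $\Phi$ belonging to $a$ are therefore multiplied by at most $e^{(1.01r_a-1)\theta}$ and $e^{(1-0.99r_a)\theta}$, respectively. By the choice of $r_a$, the factor for the larger term is at most $1-\theta/3$. The factor for the smaller term is at most $1+2\theta$, and that term is at most $1$. So the expected new potential is at most
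$$(1-\theta/3)\Phi+7\theta k/3\le7k.$$
Some $b$ preserves the invariant, and we take it as the next row.

*The weights.* Let $\ell_i=(1-1/k)^{i-1}$ and $y=\ell_{k+1}-5\zeta>0$. The point of the edge $ab_i$ gets weight $\ell_iu_{ia}$. Each column spreads a further weight $y$ evenly over its edges to rows that were never used. Weights of coincident points are added.

Suppose that exactly the points of $b_1,\dots,b_{i-1}$ have been covered. The uncovered weights are then as follows.

- Row $b_i$ has weight $\ell_i$, and each later row has less.
- An unused row has weight at most $2D\cdot16y/(QD)<\ell_i$.
- By (2) and summation by parts, column $a$ has weight
$$y+\sum_{l\ge i}\ell_lu_{la}\ \le\ y+(\ell_i-\ell_{k+1})+4\zeta\ <\ \ell_i.$$
- Any $D/Q$ edges have weight at most $\beta\ell_iD/Q<\ell_i$.

The translate $K_{b_i}$ gains at least $\ell_i$. By (ii), every greedy choice therefore covers exactly the points of $b_i$. So the greedy algorithm gains $k(1-\ell_{k+1})$ in all. The $k$ translates of the columns cover the entire weight, which is $k(1-5\zeta)$. The ratio is
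$$\frac{1-(1-1/k)^k}{1-5\zeta}=1-\frac1e+O\Big(\zeta+\frac1k\Big).\qquad\square$$

### From a distribution to a graph

Let $(A,B,X)$ be a random triple. Here $X\in\mathbb R^d$, while $A$ and $B$ take values in finite sets of *labels*, regarded as disjoint. Put
$$\iota(a,b)=\frac{\Pr[A=a,B=b]}{\Pr[A=a]\Pr[B=b]}.$$
Each label $v$ is given a translate $K_v$ of $K$ and a measurable set $M_v$, called its *moat*. Conditioning on $v$ means conditioning on $A=v$ or on $B=v$, as appropriate.

**Lemma 4** *Let $J\ge1$, $p\ge e^{-d^2}$ and $Jp\le d^{-7}$. Suppose that there are an event $\mathcal E$, determined by the triple, and a family of at most $e^{d^2}$ measurable "test sets" such that:*

*(A) $\Pr[\mathcal E]\ge0.99$, and on $\mathcal E$ we have $X\in K_A\cap K_B$ and $\iota(A,B)\le J$;*

*(B) $\Pr[\mathcal E,\,X\in S]\le p$ whenever $S$ is a moat or a test set;*

*(C) each translate $T$ of $K$ has a test set $S\supseteq T\cap\operatorname{supp}X$ such that $\Pr[\mathcal E,\,X\in S\mid v]\le d^{-3}$ for every label $v$ with $T\not\subseteq M_v$.*

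*If $d$ is sufficiently large, then $\gamma_t(d)=O(d^2Jp)$.*

**Proof** The method is random coding followed by deletion. Put
$$c=1/(36Q^2),\qquad N=\lfloor c/p\rfloor,\qquad D=N/J,\qquad \eta=d^{-3}.$$
Then $D=\Omega(1/(Jp))=\Omega(d^7)$.

Take $N$ columns and $QN$ rows with independent labels, distributed as $A$ and as $B$ respectively. Each vertex inherits the translate and the moat of its label. For each column and row, with labels $a$ and $b$, do the following independently. With probability $\min\{1,\iota(a,b)/J\}$, draw a point from the law of $X$ given $(a,b)$. If the resulting triple lies in $\mathcal E$, create an edge carrying this point.

Given the label $v$ of one member of a pair, the probability that the pair forms an edge with its point in a set $S$ is exactly
$$\Pr[\mathcal E,\,X\in S\mid v]\,/\,J. \tag{3}$$
In particular, with failure probability $e^{-\Omega(d^3)}$, all rows have degree at most $2D$ and all columns have degree at most $2QD$.

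Fix a test set $S$. Call a vertex *light* if the numerator of (3) is at most $\eta$. We claim that, with failure probability $e^{-\Omega(d^3)}$, at most $D/Q$ edges have two light ends and a point in $S$. We apply the following Chernoff bound three times: a sum of independent variables in $[0,s]$, with mean at most $m$, exceeds $6m$ with probability at most $2^{-6m/s}$.

1. The numerators of (3), summed over the light columns, have mean at most $Np\le c$. Their sum is at most $6c$, except with probability $2^{-6c/\eta}$.
2. Let $n_b$ count the edges in question at row $b$. Given the label of $b$ alone, $n_b$ is binomial with mean at most $\eta D$. So $n_b\le6\eta D$, except with probability $2^{-6\eta D}$.
3. Given column labels that satisfy step 1, the variables $\min\{n_b,6\eta D\}$ are independent, and by (3) their total mean is at most $6cQD$. Their sum is at most $36cQD=D/Q$, except with probability $2^{-6cQ/\eta}$.

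There are at most $e^{d^2}$ rows, so the claim follows. By a union bound, it holds for all test sets at once, still with failure probability $e^{-\Omega(d^3)}$.

Now delete each edge whose point lies in the moat of a vertex other than its two ends. By (A), (B) and (3), the expected number of remaining edges is at least
$$QND\,\big(0.99-(Q+1)Np\big)\ge0.98\,QND.$$
There are only $e^{O(d^2)}$ pairs, so the failure events contribute $o(1)$ to this expectation. Fix an outcome with no failure and with at least $QND/2$ remaining edges.

Repeatedly delete rows of degree below $D/8$ and columns of degree below $QD/8$. This removes at most $QND/4$ edges, and leaves a nonempty graph that satisfies (i) of Lemma 3.

To check (ii), let $T$ be a translate. If $T$ lies in the moat of a sampled vertex, then all remaining edges with points in $T$ end at that vertex. Otherwise, by (C), every vertex is light for the test set of $T$, so at most $D/Q$ edges have points in $T$. Lemma 3 now applies, with $k\le N\le e^{d^2}$. □

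### A distribution for $t\ne2$

Fix a finite $t\ge1$ with $t\ne2$. Let $f$ be the probability density on $\mathbb R$ proportional to $e^{-|z|^t}$. Its $t$-th absolute moment is $1/t$. The next lemma is the only place where $t\ne2$ is used. For $t>2$, its proof is the classical argument that $e^{-|z|^t}$ is not a characteristic function.

**Lemma 5** *If $Z$ has density $f$, there is an $\omega>0$ such that $\sin\omega Z$ or $\cos\omega Z$ has variance greater than $1/2$.*

**Proof** Let $\chi(\omega)=\mathbb E\cos\omega Z$. The two variances are $(1-\chi(2\omega))/2$ and $(1+\chi(2\omega))/2-\chi(\omega)^2$. If the lemma fails, then
$$0\le2\chi(2\omega)\le(2\chi(\omega))^2\qquad\text{for all }\omega.$$
Since $\chi$ tends to $0$, we have $2\chi\le1/2$ on some interval $[\omega_0,2\omega_0]$. Iterating the inequality shows that $\chi$ decays exponentially. By Fourier inversion, $f$ is smooth and
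$$f''(0)=-\frac1{2\pi}\int\omega^2\chi(\omega)\,d\omega<0.$$
But $e^{-|z|^t}$ has a finite, nonzero second derivative at $0$ only for $t=2$. □

Let $\psi(z)$ be the function given by Lemma 5, minus its mean, and let $\sigma^2>1/2$ be its variance. Put $P=2\pi/\omega$ and $L=nP$, with $n$ a large integer. Let $X$ be uniform on $[0,L]$. Given $X$, let $Z$ have density
$$f(z)\,\big(1+\varepsilon\cos(\omega X)\,\psi(z)\big),$$
where $0<\varepsilon<1/4$. The marginal density of $Z$ is still $f$.

Put $X^\pm=X\pm Z$. We estimate $I(X^+;X^-)$. Expanding $(1+u)\ln(1+u)$ gives $I(X;Z)=\varepsilon^2\sigma^2/4+O(\varepsilon^3)$, so
$$h(X^+,X^-)=\ln2+\ln L+h(f)-\varepsilon^2\sigma^2/4+O(\varepsilon^3). \tag{4}$$

The density of $X^\pm\bmod P$ at $x$ is $(1\pm\varepsilon\sigma^2\sin\omega x)/P$ in the sine case, and $(1+\varepsilon\sigma^2\cos\omega x)/P$ in the cosine case. In both cases its entropy is $\ln P-\varepsilon^2\sigma^4/4+O(\varepsilon^3)$.

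The integer $\lfloor X^\pm/P\rfloor$ is a uniform element of $\{0,\dots,n-1\}$ plus an independent integer $W$. The law $q$ of $W$ has finite entropy and does not depend on $n$. The event $F$ that the sum leaves $\{0,\dots,n-1\}$ has probability $o(1)$ as $n\to\infty$. So the entropy of the sum is at most
$$\ln n+H(\mathbf 1_F)+\mathbb E[-\mathbf 1_F\ln q(W)]=\ln n+o(1).$$
Hence
$$h(X^\pm)\le\ln L-\varepsilon^2\sigma^4/4+O(\varepsilon^3)+o(1). \tag{5}$$

The $O(\varepsilon^3)$ terms do not depend on $n$. By (4) and (5),
$$I(X^+;X^-)\le\ln\frac L2-h(f)-\frac{\varepsilon^2\sigma^2(2\sigma^2-1)}4+O(\varepsilon^3)+o(1).$$
Since $2\sigma^2>1$, we can fix a small $\varepsilon$, and then a large $n$, so that $I_0=I(X^+;X^-)$ satisfies
$$e^{I_0+h(f)}/L<1/2. \tag{6}$$

*Labels and centers.* Let $\alpha>0$ be small. Obtain $A$ and $B$ by rounding $X^+$ and $X^-$ to the nearest point of a grid $\{0,L/m,\dots,L\}$ with $L/m\le\alpha$. Then $I(A;B)\le I_0$.

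For a label $v$, let $\phi_v(z)=\mathbb E[\,|X-z|^t\mid v\,]$. Given $v$, the density of $X$ is positive on $[0,L]$. So $\phi_v$ has a unique minimizer $c(v)$, even for $t=1$. Define $r$ by $r^t=\mathbb E|X-c(A)|^t$. Since $|X-A|\le|Z|+\alpha$, we have $r\le t^{-1/t}+\alpha$.

The label $B$ gives the same $r$. Indeed, $(X,X^-)$ has the law of $(X,X^+)$ in the cosine case, and the law of $(L-X,L-X^+)$ in the sine case.

On the set $|z-c(v)|\ge\alpha$, the ratio $(\phi_v(z)-\phi_v(c(v)))/|z-c(v)|^t$ is continuous and positive, and it tends to $1$ at infinity. There are finitely many labels, so for some $\kappa>0$,
$$\phi_v(z)\ge\phi_v(c(v))+\kappa\big(|z-c(v)|^t-\alpha^t\big)\qquad\text{for all $v$ and $z$.} \tag{7}$$
Fix $0<\delta\le\alpha$ with $(r+2\delta)^t+2\delta\le r^t+\kappa\alpha^t$.

*Passing to dimension $d$.* Take $d$ independent copies of $(A,B,X)$ as the coordinates of a triple, which we denote by the same letters. Apply $c$ coordinatewise, and measure distances by $\|x\|=(\frac1d\sum_i|x_i|^t)^{1/t}$.

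Let $K_v$ and $M_v$ be the balls about $c(v)$ of radii $r+\delta$ and $r+4\alpha$. The centers of the translates that meet $[0,L]^d$ lie in a ball of radius $L+r+\delta$, which has a $\delta$-net of size $e^{O(d)}$. The test sets are the empty set and the balls of radius $r+2\delta$ about the net points.

Call a label $v$ *typical* if $\frac1d\sum_i\phi_{v_i}(c(v_i))\ge r^t-\delta$. Put $J=e^{(I_0+\alpha)d}$. Let $\mathcal E$ be the event that both labels are typical, $X\in K_A\cap K_B$, and $\iota(A,B)\le J$. Condition (A) of Lemma 4 holds for large $d$ by the law of large numbers.

For (B), note that $\prod_if(x_i)\ge e^{-h(f)d}$ on the ball of radius $t^{-1/t}$ about the origin. That ball therefore has volume at most $e^{h(f)d}$. As $X$ is uniform on $[0,L]^d$, we can take
$$p=\Big(e^{h(f)}\,(1+5\alpha t^{1/t})/L\Big)^d.$$

For (C), let $T$ meet $[0,L]^d$, and let $S$ be the test ball about a net point $z$ within $\delta$ of the center of $T$. If $v$ is not typical, then $\Pr[\mathcal E\mid v]=0$. If $v$ is typical and $T\not\subseteq M_v$, then $\|z-c(v)\|\ge2\alpha$, and (7) gives
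$$\mathbb E\big[\|X-z\|^t\mid v\big]\ \ge\ r^t-\delta+\kappa\alpha^t\ \ge\ (r+2\delta)^t+\delta.$$
Given $v$, the terms $|X_i-z_i|^t$ are independent. The $i$-th lies in an interval of length at most $tL(|z_i|+L)^{t-1}$. Since $\sum_i(|z_i|+L)^t=O(d)$, the squares of these lengths sum to $O(d^{\,2-\min\{1,2/t\}})$. Hoeffding's inequality now yields, for large $d$,
$$\Pr[X\in S\mid v]\le\exp\big(-\Omega(d^{\min\{1,2/t\}})\big)\le d^{-3}.$$

Finally,
$$(Jp)^{1/d}=e^\alpha(1+5\alpha t^{1/t})\;e^{I_0+h(f)}/L.$$
By (6), this is a constant below $1/2$ once $\alpha$ is small enough. Lemma 4 then proves Theorem 1(b).

## 4 The $k$-box-cover problem

After the axes are rescaled, covering with $k$ identical axes-parallel boxes is the case $t=\infty$. Here an explicit distribution gives the base $7/3$. The idea is to put points at the ends of slightly staggered intervals, so that no single interval can collect all the nearby ends.

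Let $n$ be a large integer, and let $\Theta=\{i/(100n):1\le i\le n\}$. A label is a pair $v=(j,\theta)$, with *site* $j\in\{1,\dots,n+1\}$ and *offset* $\theta\in\Theta$. Its interval is
$$K_v=[\,j+\theta-0.55,\ j+\theta+0.55\,].$$
Draw the offsets of $A$ and $B$, and an index $j\in\{1,\dots,n\}$, uniformly and independently. Then proceed as follows.

- With probability $3/7$, both sites are $j$, and $X$ is uniform on the three *inner points* $j-0.3$, $j$, $j+0.3$.
- With probability $2/7$ each, the sites are $(j,j+1)$ or $(j+1,j)$, and $X$ is a uniformly chosen endpoint of $K_A\cap K_B$.

In the second case $X$ lies in *junction* $j$, which consists of the two *clusters* $j+0.45+\Theta$ and $j+0.55+\Theta$. Each inner point has probability $1/(7n)$. Each cluster has probability $2/(7n)$, spread evenly over its $n$ points.

The offsets contribute nothing to the mutual information, so
$$I(A;B)\le\ln\frac{(n+1)^2}n-H\Big(\frac37,\frac27,\frac27\Big)=\ln\Big(\frac{(n+1)^2}n\cdot\frac37\cdot\Big(\frac23\Big)^{4/7}\Big). \tag{8}$$

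Let $\nu=1$ at inner points and $\nu=2/3$ in junctions. We claim that every interval $T$ of length $1.1$ satisfies
$$\mathbb E\big[\nu(X)\,\mathbf 1_{X\in T}\big]\le(1+1/n)/n. \tag{9}$$
A whole cluster contributes $4/(21n)$ to the left side. There are two cases.

**Case 1:** $T$ meets at most one junction. Five consecutive inner points span at least $1.3$, so $T$ contains at most four. The left side of (9) is at most $(\frac47+\frac8{21})/n<1/n$.

**Case 2:** $T$ meets junctions $j$ and $j+1$. Then $T\subseteq[j+0.35,\,j+1.66]$, so it contains at most three inner points. The outer clusters $j+0.45+\Theta$ and $j+1.55+\Theta$ differ by a shift of exactly $1.1$, so $T$ contains at most $n+1$ of their $2n$ points. The left side of (9) is at most $\big(\frac37+\frac4{21}(3+\frac1n)\big)/n$. This proves the claim.

Now take $d$ independent copies as coordinates, and let $K_v$ be the product of the intervals $K_{v_i}$. Put $\alpha=2/n$ and $m=\lfloor2\alpha d\rfloor$. Let $J=e^{(I_1+\alpha)d}$, where $I_1$ is the right side of (8). Let $\mathcal E$ be the event that

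- $\iota(A,B)\le J$;
- at most $(4/7+\alpha)d$ coordinates of $X$ lie in junctions;
- each of the two labels has at most $\alpha d$ coordinates with site $1$ or $n+1$.

In one coordinate, a label has site $1$ or $n+1$ with probability $1/n$. So (A) holds for large $d$.

Let $M_v$ consist of the points $x$ with $x_i\notin K_{v_i}$ for at most $m$ indices $i$. The test sets are the intersections of the translates with the finite support of $X$, and there are $e^{O(d)}$ of them.

On $\mathcal E$ we have $\prod_i\nu(X_i)\ge(2/3)^{(4/7+\alpha)d}$. A moat is a union of $\binom dm$ product sets, each with $m$ unrestricted coordinates. Thus (9) and Markov's inequality give (B) with
$$p=\binom dm\Big(\frac32\Big)^{(4/7+\alpha)d}\Big(\frac{1+1/n}n\Big)^{d-m}.$$

For (C), let $T\not\subseteq M_v$, where $\Pr[\mathcal E\mid v]>0$. The sides of $T$ differ from those of $K_v$ in more than $2\alpha d$ coordinates. In at least $\alpha d$ of these, the site lies in $\{2,\dots,n\}$. In each such coordinate, the side of $T$ misses an endpoint of $K_{v_i}$, and given $v$, the coordinate $X_i$ equals that endpoint with probability $1/7$. Hence, for large $d$,
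$$\Pr[X\in T\mid v]\le(6/7)^{\alpha d}\le d^{-3}.$$

For fixed $n$,
$$\lim_{d\to\infty}(Jp)^{1/d}=\frac37\,\Big(\frac{3e}2\Big)^{\alpha}\Big(1+\frac1n\Big)^{3-2\alpha}n^{2\alpha}\,e^{H(2\alpha,\,1-2\alpha)}.$$
Since $\alpha=2/n$, this tends to $3/7$ as $n\to\infty$. Lemma 4 now proves Theorem 1(c).

## 5 Conclusion

For every fixed $t\ne2$, the margin of the greedy algorithm over $1-1/e$ for freely placed $L_t$-balls is, in high dimension, exponentially smaller than for Euclidean balls. For identical axes-parallel boxes, it lies between the $\Omega(3^{-d})$ that follows from [BKL12] and $(3/7)^{d-o(d)}$.

We leave three questions open. (i) Does $\gamma_\infty(d)^{-1/d}$ converge, and if so, to which number in $[7/3,3]$? (ii) How fast does the best base $b_t$ approach $2$ as $t\to2$? Theorem 1(a) gives only $b_t-2=O(|t-2|)$. (iii) What is the exact ratio for identical rectangles in the plane, the case raised in [DJS93]?
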